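\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{{\bigcirc}}
\newcommand{\F}{{\Diamond}}
\newcommand{\G}{{\Box}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\W}{\mathbin{\mathbf{W}}}
\newcommand{\Xd}{{\odot}}
\newcommand{\Fd}{{\dot{\Diamond}}}
\newcommand{\Gd}{{\boxdot}}
\newcommand{\Ud}{\mathbin{\dot{\mathbf{U}}}}
\newcommand{\Wd}{\mathbin{\dot{\mathbf{W}}}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\fu}[1]{\langle #1\rangle}
\newcommand{\Props}{\mathcal{P}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}

\title{A Simpler Proof of the Complexity Bounds for\\ Robust Computation Tree Logic}
\author{Claude}
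\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust CTL (rCTL) and robust CTL* (rCTL*) use five truth values to grade how badly a branching-time specification is violated.
Nayak, Neider, Roy, and Zimmermann proved that rCTL is more expressive than CTL, that rCTL* and CTL* are equally expressive, and that model checking, satisfiability, and synthesis are complete for the same classes as in the classical case.
Their treatment of rCTL rests on a case-by-case fixed point characterization and on the decision procedures for the modal $\mu$-calculus.
We give a proof that needs neither.
We express rCTL with a single modality, certify its truth value by two local conditions on ordinal ranks, and bound the ranks by a short combinatorial argument.
This proves all three upper bounds for rCTL without $\omega$-automata or games, and it yields a model checking algorithm that is linear in both the structure and the formula.
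As in the original proof, the lower bounds, the separation from CTL, and the complexity of rCTL* are transferred from classical results on CTL and CTL*.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reactive system may violate an invariant a few times, infinitely often, or at every step, and classical temporal logics assign the same truth value to all of these behaviors.
Tabuada and Neider~\cite{TN} separated them by a five-valued semantics for Linear Temporal Logic.
Nayak, Neider, Roy, and Zimmermann~\cite{NNRZ} carried this semantics over to branching time, which led to the logics rCTL and rCTL*.
Their main result is that the additional information costs nothing: rCTL is strictly more expressive than CTL, rCTL* is exactly as expressive as CTL*, and the three standard decision problems keep their classical complexity (see Table~\ref{tab:results}).

Most of the work goes into the upper bounds for rCTL, as this logic cannot be translated into CTL.
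Nayak et al.\ characterize its temporal operators by twenty fixed point equations and turn these into formulas of the modal $\mu$-calculus.
They then invoke the satisfiability and synthesis theorems for that calculus~\cite{EJ,KVmu}, whose proofs use determinization of $\omega$-automata and emptiness tests for tree automata.

In this work, we prove these upper bounds directly.
To see the idea, take the assumption $\forall\Gd\neg H$ from the running example of~\cite{NNRZ}, where $H$ signals a human at a robot's dock.
It has value at least $0111$ if every path visits $H$ only finitely often.
One can certify this by giving each state a rank such that
\begin{itemize}
\item no transition increases the rank; and
\item every transition into a state satisfying $H$ decreases it.
\end{itemize}
In an infinite structure, the ranks may have to be infinite ordinals, and a general formula needs several ranks at once.
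However, we show that one can always pass to another model in which all ranks are integers with polynomially many bits.
Then there are only exponentially many possible annotations of a state, and it suffices to discard those that lack suitable successors.

We first reduce rCTL to one modality (in Subsection~\ref{sec:normal}).
Model checking then becomes a graph search (in Subsection~\ref{sec:mc}).
For a formula $\Phi$ and a structure with $N$ states and $K$ transitions, it takes time $O((N+K)|\Phi|)$, compared with $O(NK|\Phi|)$ in~\cite{NNRZ}.
Next, we introduce and bound the ranks (in Subsection~\ref{sec:ranks}).
One algorithm then solves satisfiability and synthesis and produces exponential models and strategies (in Subsection~\ref{sec:sat}).

For the rest of the result, we use the bitwise translation of~\cite{TN,NNRZ}, which we reprove (in Subsection~\ref{sec:express}) and apply to rCTL* (in Section~\ref{sec:star}).
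We do not reprove the classical facts about CTL and CTL* collected in Proposition~\ref{prop:classical}, but our upper bounds for rCTL use none of them.

\begin{table}[t]
\centering
\caption{The complexity results of Nayak et al.~\cite{NNRZ} and where we prove them. Each entry is a completeness result and coincides with the entry for CTL or CTL*, respectively.}
\label{tab:results}
\smallskip
\begin{tabular}{lllll}
\toprule
 & Model Checking & Satisfiability & Synthesis & Proof\\
\midrule
rCTL & PTIME & EXPTIME & EXPTIME & Theorems~\ref{thm:mc} and~\ref{thm:sat}\\
rCTL* & PSPACE & 2EXPTIME & 2EXPTIME & Theorem~\ref{thm:star}\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Review of Robust Branching-Time Logics}

Let $\Props$ be a finite nonempty set of atomic propositions.
A \emph{Kripke structure} $M=(S,I,R,L)$ has a possibly infinite set $S$ of states, a nonempty set $I\subseteq S$ of initial states, a relation $R\subseteq S\times S$ giving every state at least one successor, and a labeling $L\colon S\to 2^{\Props}$.
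Paths are infinite.
We write $\pi[i]$ for the state of a path $\pi$ at position $i\ge 0$ and $\pi[i..]$ for the suffix starting there.

\subsection{Syntax}

State formulas $\Phi$ and path formulas $\varphi$ of rCTL* are generated by
\begin{align*}
\Phi &::= p \mid \neg\Phi \mid \Phi\vee\Phi \mid \Phi\wedge\Phi \mid \Phi\Rightarrow\Phi \mid \exists\varphi \mid \forall\varphi,\\
\varphi &::= \Phi \mid \neg\varphi \mid \varphi\vee\varphi \mid \varphi\wedge\varphi \mid \varphi\Rightarrow\varphi \mid \Xd\varphi \mid \varphi\Ud\varphi \mid \varphi\Wd\varphi,
\end{align*}
with $p\in\Props$.
In the fragment rCTL, a quantifier may only be applied to $\Xd\Phi$, $\Phi\Ud\Psi$, or $\Phi\Wd\Psi$ for rCTL state formulas $\Phi,\Psi$.
We abbreviate $\true=p\vee\neg p$, $\false=\neg\true$, $\Fd\varphi=\true\Ud\varphi$, and $\Gd\varphi=\varphi\Wd\false$.
The last two operators are primitive in~\cite{NNRZ}, with exactly the semantics that these abbreviations give them.

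Removing the dots yields CTL* and CTL, with their usual satisfaction relation $\models$ (see~\cite{BK}).
As in~\cite{NNRZ}, the size $|\Phi|$ is the number of distinct subformulas of $\Phi$.
Accordingly, formulas are stored with shared subformulas.

\subsection{Semantics}

The set $\mathbb{B}_4$ of truth values consists of $0000<0001<0011<0111<1111$.
The valuation $V$ maps a state or path and a formula to $\mathbb{B}_4$, and $V_\ell$ denotes its $\ell$-th bit.

We have $V(s,p)=1111$ if $p\in L(s)$, and $V(s,p)=0000$ otherwise.
Conjunction and disjunction are minimum and maximum.
Negation sends $1111$ to $0000$ and every other value to $1111$.
An implication with premise of value $a$ and conclusion of value $b$ has value $1111$ if $a\le b$, and value $b$ otherwise.
The values $V(s,\exists\varphi)$ and $V(s,\forall\varphi)$ are the maximum and the minimum of $V(\pi,\varphi)$ over all paths $\pi$ from $s$.
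Finally, $V(\pi,\Phi)=V(\pi[0],\Phi)$ and
\begin{align*}
V(\pi,\Xd\varphi)&=V(\pi[1..],\varphi),\\
V(\pi,\varphi\Ud\psi)&=\max_{j\ge0}\min\Bigl\{V(\pi[j..],\psi),\ \min_{i<j}V(\pi[i..],\varphi)\Bigr\},\\
V(\pi,\varphi\Wd\psi)&=\Bigl(\min_{j\ge0}w_1(j),\ \max_{k\ge0}\min_{j\ge k}w_2(j),\ \min_{k\ge0}\max_{j\ge k}w_3(j),\ \max_{j\ge0}w_4(j)\Bigr),
\end{align*}
where $w_\ell(j)=\max\{V_\ell(\pi[j..],\varphi),\ \max_{i\le j}V_\ell(\pi[i..],\psi)\}$.

\subsection{Decision Problems}

Given a state formula $\Phi$ and $b\in\mathbb{B}_4$, call $M$ a \emph{model} if $V(s,\Phi)\ge b$ for all $s\in I$.
\emph{Model checking} asks whether a given finite $M$ is a model, and \emph{satisfiability} asks whether a model exists.

For \emph{synthesis}, $\Props$ is partitioned into inputs $\In$ and outputs $\Out$.
A strategy $f\colon(2^{\In})^*\to2^{\Out}$ determines a structure $M_f$ with states $(2^{\In})^+$, initial states $2^{\In}$, a transition from $w$ to $wa$ for each $a\in2^{\In}$, and labels $L(wa)=a\cup f(wa)$.
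The question is whether $M_f$ is a model for some $f$, in which case $f$ \emph{realizes} the instance.
The size of a finite-state strategy is the number of states of a finite automaton with output that computes it.

The problems for CTL and CTL* are obtained by reading $s\models\Phi$ for $V(s,\Phi)\ge b$.
We regard $\Props$ as part of the input; none of our translations changes it.
We use the following classical facts.

\begin{proposition}\label{prop:classical}\leavevmode
\begin{enumerate}
\item No CTL formula is equivalent to $\forall\F\G p$ \cite{EH86,BK}.
\item For CTL, model checking is $\mathrm{PTIME}$-hard~\cite{Sch}, and satisfiability~\cite{FL,EH85} and synthesis~\cite{KV} are $\mathrm{EXPTIME}$-hard.
\item For CTL*, model checking is $\mathrm{PSPACE}$-complete~\cite{CES,EL}, and satisfiability~\cite{VS,EJ,FLL} and synthesis~\cite{KV} are $\mathrm{2EXPTIME}$-complete.
Satisfiable formulas have models of doubly-exponential size.
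For realizable formulas, a realizing finite-state strategy of doubly-exponential size is computable in doubly-exponential time.
\end{enumerate}
\end{proposition}

Like Nayak et al., we use the third item with size measured by distinct subformulas.
This measure is explicit in~\cite{FLL}.
It also applies to the other cited procedures, which treat each state subformula once and handle path formulas through automata or tableaux on sets of subformulas (cf.~\cite{VW}).

\section{Robust Computation Tree Logic}

In this section, we first replace the five truth values by Boolean ones and then all temporal operators of rCTL by a single one.
The algorithms only have to deal with that operator.

\subsection{Expressiveness of rCTL}
\label{sec:express}

Following~\cite{TN,NNRZ}, we describe the $\ell$-th bit of an rCTL* state or path formula $\varphi$ by a CTL* formula $\varphi_\ell$.
The map $\varphi\mapsto\varphi_\ell$ fixes atomic propositions and commutes with $\vee$, $\wedge$, $\exists$, $\forall$, $\Xd$, and $\Ud$, removing the dots.
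The other cases are
\[
(\neg\varphi)_\ell=\neg\varphi_1,\qquad
(\varphi\Rightarrow\psi)_\ell=\psi_\ell\vee\bigwedge_{j=1}^4(\neg\varphi_j\vee\psi_j),
\]
and
\begin{align*}
(\varphi\Wd\psi)_1&=\varphi_1\W\psi_1, & (\varphi\Wd\psi)_2&=\F\G\varphi_2\vee\F\psi_2,\\
(\varphi\Wd\psi)_3&=\G\F\varphi_3\vee\F\psi_3, & (\varphi\Wd\psi)_4&=\F(\varphi_4\vee\psi_4).
\end{align*}
Let $t(\Phi,0000)=\true$.
For $b>0000$, let $t(\Phi,b)=\Phi_\ell$, where $\ell$ is the position of the first $1$ in $b$.

\begin{lemma}\label{lem:bits}
For every rCTL* state formula $\Phi$ and $b\in\mathbb{B}_4$, the formula $t(\Phi,b)$ is computable in linear time, and $V(s,\Phi)\ge b$ if and only if $s\models t(\Phi,b)$.
Conversely, from a CTL* (CTL) state formula $\Psi$ one can compute in logarithmic space an rCTL* (rCTL) formula $\Phi$ such that $s\models\Psi$ if and only if $V(s,\Phi)=1111$.
\end{lemma}

\begin{proof}
We show by induction that $\varphi_\ell$ holds exactly where the $\ell$-th bit of $\varphi$ is $1$.
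The order on $\mathbb{B}_4$ is the bitwise order, and minima and maxima are computed bitwise.
This settles implication and the commuting operators, while propositions and negation are immediate.
For $\Wd$, suppose first that $\psi_\ell$ never holds on the path.
Then $w_\ell(j)$ is the truth value of $\varphi_\ell$ at position $j$, which gives the four clauses.
Otherwise, $w_\ell$ equals $1$ from the first position satisfying $\psi_\ell$ on.
Then the bit is $1$ if $\ell\ge2$, and for $\ell=1$ it is $1$ exactly if $\varphi_1$ holds at all earlier positions.
This again agrees with the clauses.

Now, $V(s,\Phi)\ge b>0000$ means that $V(s,\Phi)$ has a $1$ where $b$ has its first $1$.
Each subformula of $\Phi$ contributes a bounded number of subformulas to $\Phi_1,\dots,\Phi_4$, so the translation is linear.

For the converse, rewrite the implications in $\Psi$ with $\neg$ and $\vee$, and dot the result to obtain $\Phi$.
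Then $\Phi_1$ is the rewritten formula itself.
\end{proof}

Thus, all lower bounds for CTL and CTL*, including those on the size of models and strategies, carry over to the robust logics.
Moreover, $t(\forall\Gd p,0111)$ is equivalent to $\forall\F\G p$, so Proposition~\ref{prop:classical} gives the following.

\begin{theorem}\label{thm:express}
rCTL is strictly more expressive than CTL: every CTL formula is equivalent to a condition $V(s,\Phi)\ge b$ with $\Phi$ in rCTL, but not conversely.
\end{theorem}

\subsection{rCTL and Fair Until}
\label{sec:normal}

For classical state formulas $\alpha,\beta,\gamma$, we define the \emph{fair until} modality
\[
\fu{\alpha,\beta,\gamma}=\exists\X\theta,\qquad\text{where }\ \theta=(\alpha\U\gamma)\vee(\G\alpha\wedge\G\F\beta).
\]
It asks for a path on which, from the next state on, $\alpha$ holds either until $\gamma$ is reached or forever, in the latter case with infinitely many visits to $\beta$.
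Note the expansion law
\begin{equation}\label{eq:expand}
\theta\equiv\gamma\vee(\alpha\wedge\X\theta).
\end{equation}
A formula is \emph{basic} if it is built from atomic propositions by $\neg$, $\vee$, and the ternary connective $\fu{\cdot,\cdot,\cdot}$.

\begin{lemma}\label{lem:normal}
For every rCTL formula $\Phi$ and $b\in\mathbb{B}_4$, a basic formula equivalent to $t(\Phi,b)$ is computable in linear time.
\end{lemma}

\begin{proof}
Fair until expresses three familiar operators:
\begin{align*}
\exists\X\gamma&\equiv\fu{\false,\false,\gamma},\\
\exists(\alpha\U\gamma)&\equiv\gamma\vee(\alpha\wedge\fu{\alpha,\false,\gamma}),\\
\exists(\G\alpha\wedge\G\F\beta)&\equiv\alpha\wedge\fu{\alpha,\beta,\false}.
\end{align*}
The last one includes $\exists\G\alpha$ and $\exists\G\F\beta$.
We obtain all CTL operators from $\exists(\alpha\W\gamma)\equiv\exists(\alpha\U\gamma)\vee\exists\G\alpha$ and $\forall\varphi\equiv\neg\exists\neg\varphi$, since the negations of $\X\alpha$, $\alpha\U\gamma$, and $\alpha\W\gamma$ are $\X\neg\alpha$, $\neg\gamma\W(\neg\alpha\wedge\neg\gamma)$, and $\neg\gamma\U(\neg\alpha\wedge\neg\gamma)$.
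The only other temporal operators in $t(\Phi,b)$ come from the second and third bit of $\Wd$, and
\begin{align*}
\exists(\F\G\alpha\vee\F\gamma)&\equiv\exists\F(\gamma\vee\exists\G\alpha), &
\forall(\F\G\alpha\vee\F\gamma)&\equiv\neg\exists(\G\neg\gamma\wedge\G\F\neg\alpha),\\
\exists(\G\F\alpha\vee\F\gamma)&\equiv\exists\G\F\alpha\vee\exists\F\gamma, &
\forall(\G\F\alpha\vee\F\gamma)&\equiv\neg\exists\bigl(\neg\gamma\U\exists\G(\neg\alpha\wedge\neg\gamma)\bigr).
\end{align*}
Replacing an operator in this way adds a bounded number of subformulas.
\end{proof}

\begin{remark}
The linear embedding of rCTL into the $\mu$-calculus~\cite{NNRZ} now follows from the single equivalence
$\fu{\alpha,\beta,\gamma}\equiv\nu z.\mu y.\,\exists\X\bigl(\gamma\vee(\alpha\wedge\beta\wedge z)\vee(\alpha\wedge y)\bigr)$.
The inner fixed point asks for a nonempty segment through $\alpha$ to $\gamma$ or to $\alpha\wedge\beta\wedge z$, and the outer one concatenates such segments.
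We will not need this embedding.
\end{remark}

\subsection{rCTL Model Checking}
\label{sec:mc}

Basic formulas can be evaluated using strongly connected components, as is done for CTL with fairness~\cite{CES,EL}.

\begin{theorem}\label{thm:mc}
Model checking for rCTL is $\mathrm{PTIME}$-complete.
It takes time $O((N+K)|\Phi|)$ for a formula $\Phi$ and a structure with $N$ states and $K$ transitions.
\end{theorem}

\begin{proof}
We evaluate the formula of Lemma~\ref{lem:normal} bottom-up.
For $\fu{\alpha,\beta,\gamma}$, call a state a \emph{target} if it satisfies $\gamma$, or if it satisfies $\beta$ and lies on a cycle of states satisfying $\alpha$.
In a finite structure, a path that visits $\beta$ infinitely often repeats a state satisfying $\beta$.
Hence, $s\models\fu{\alpha,\beta,\gamma}$ if and only if a target is reachable from $s$ in at least one step with all intermediate states satisfying $\alpha$.
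The targets are read off the strongly connected components of the subgraph induced by $\alpha$, and a backward search finishes the computation.
Both steps take time $O(N+K)$~\cite{Tar}.
Hardness follows from Lemma~\ref{lem:bits} and Proposition~\ref{prop:classical}.
\end{proof}

\subsection{Rank Certificates for rCTL}
\label{sec:ranks}

Fix a basic formula $\Theta$.
Let $C$ consist of $\Props$ and the basic subformulas of $\Theta$, let $n=|C|$, and let $D$ be the set of fair until formulas in $C$.
A \emph{type} is a set $\tau\subseteq C$ that respects the Boolean connectives: a negation in $C$ belongs to $\tau$ exactly if its argument does not, and a disjunction in $C$ belongs to $\tau$ exactly if one of its arguments does.
A \emph{tile} $x$ is a type together with an ordinal \emph{rank} $x(\chi)$ for each $\chi\in D$.
We write $\Psi\in x$ if $\Psi$ belongs to the type of $x$.

A set $Y$ of tiles \emph{supports} $x$ if the following conditions hold for every $\chi=\fu{\alpha,\beta,\gamma}\in D$.
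\begin{itemize}
\item[(E)] If $\chi\in x$, then some $y\in Y$ has $\gamma\in y$, or has $\alpha,\chi\in y$ and at least one of $\beta\in y$ and $y(\chi)<x(\chi)$.
\item[(A)] If $\chi\notin x$, then every $y\in Y$ has $\gamma\notin y$. If moreover $\alpha\in y$, then $\chi\notin y$ and $y(\chi)\le x(\chi)$, where the inequality is strict if also $\beta\in y$.
\end{itemize}
A \emph{tiling} of a Kripke structure assigns to each state $s$ a tile $x_s$ that contains exactly the propositions in $L(s)$ and is supported by the set of tiles of the successors of $s$.

\begin{lemma}\label{lem:tiling}
Every Kripke structure has a tiling.
In every tiling and for every $\Psi\in C$, we have $\Psi\in x_s$ if and only if $s\models\Psi$.
\end{lemma}

\begin{proof}
For the first claim, give $x_s$ the type $\{\Psi\in C\mid s\models\Psi\}$, and consider $\chi=\fu{\alpha,\beta,\gamma}=\exists\X\theta$ in $D$.

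If $s\models\chi$, let $x_s(\chi)$ be the least $j\ge1$ such that some path $\pi$ from $s$ satisfies $\X\theta$ and has $\pi[j]\models\beta\vee\gamma$.
Take such a path and let $u=\pi[1]$.
If $u\not\models\gamma$, then \eqref{eq:expand} shows that $u\models\alpha$ and $\pi[1..]\models\X\theta$, so $u\models\chi$.
If also $u\not\models\beta$, then $j\ge2$ and $\pi[1..]$ witnesses $x_u(\chi)\le j-1$.
This is~(E).

For states $s,s'$ violating $\chi$, write $s'\prec s$ if $s'\models\beta$ and $s'$ is reachable from $s$ by one or more transitions, each entering a state satisfying $\alpha$.
An infinite descending chain from $s$ would witness $s\models\chi$.
So $\prec$ is well-founded, and we can define $x_s(\chi)=\sup\{x_{s'}(\chi)+1\mid s'\prec s\}$.
Let $u$ be a successor of $s$.
By \eqref{eq:expand}, $u\not\models\gamma$, and if $u\models\alpha$, then $u\not\models\chi$.
In that case, $s'\prec u$ implies $s'\prec s$, and $u\models\beta$ implies $u\prec s$.
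This gives~(A).

We prove the second claim by induction on $\Psi$, where only $\Psi=\chi=\fu{\alpha,\beta,\gamma}$ needs an argument.
If $\chi\in x_s$, start in $s$ and keep moving to a successor provided by~(E).
Either we reach $\gamma$ through states satisfying $\alpha$, or we stay in $\alpha$ forever.
In the latter case, the rank of $\chi$ drops whenever we enter a state violating $\beta$, so we visit $\beta$ infinitely often.
Thus, $s\models\chi$.

If $\chi\notin x_s$, consider any path $\pi$ from $s$.
By~(A), the formula $\chi$ stays absent from the tiles as long as $\pi$ enters only states satisfying $\alpha$, and a state whose tile lacks $\chi$ has no successor satisfying $\gamma$.
Hence, $\pi[1..]\not\models\alpha\U\gamma$.
If $\pi[1..]\models\G\alpha$, then the rank of $\chi$ never increases along $\pi$ and drops on each entry into $\beta$, so $\pi[1..]\not\models\G\F\beta$.
Thus, $s\not\models\chi$.
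\end{proof}

Satisfiability and synthesis differ only in the branching they allow.
For satisfiability, a \emph{fan} is any nonempty set of tiles.
For synthesis, a \emph{fan} is a set containing exactly one tile for each input letter $a\in2^{\In}$, where the input letter of a tile is the set of input propositions in it.
In both cases, a \emph{certificate} is a set $Z$ of tiles such that
\begin{itemize}
\item every $x\in Z$ is supported by a fan $Y_x\subseteq Z$; and
\item there is a fan $Y_0\subseteq Z$ all of whose tiles contain $\Theta$.
\end{itemize}

\begin{lemma}\label{lem:cert}
The formula $\Theta$ is satisfiable (realizable) if and only if it has a certificate for satisfiability (synthesis).
A finite certificate $Z$ yields a model with $|Z|$ states (a realizing strategy of size $|Z|+1$).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tiling}, a model (a model of the form $M_f$) has a tiling, and the tiles used in it form a certificate.

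Conversely, turn a certificate $Z$ into a Kripke structure with initial states $Y_0$, in which $x$ has the successors $Y_x$ and is labeled by the propositions it contains.
The identity is a tiling, so this structure is a model by Lemma~\ref{lem:tiling}.
For synthesis, each word $w\in(2^{\In})^+$ determines a tile $x_w$: the tile $x_a$ is the member of $Y_0$ with input letter $a$, and $x_{wa}$ is the member of $Y_{x_w}$ with input letter $a$.
Let $f(w)$ be the set of output propositions in $x_w$, and let $f(\varepsilon)=\emptyset$.
Then $w\mapsto x_w$ is a tiling of $M_f$, so $M_f$ is a model.
The tiles and one start state form an automaton computing $f$.
\end{proof}

The main step is to bound the ranks.
With only one rank, we could represent each type by its tile of least rank.
With several ranks, there need not be a least tile.
We therefore minimize lexicographically, and we give a rank the lowest priority whenever it increases.

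\begin{lemma}\label{lem:compress}
If $\Theta$ has a certificate, then it has one whose ranks are integers between $1$ and $2^n n!$.
\end{lemma}

\begin{proof}
Let $Z$ be a certificate.
We define a graph whose vertices are the at most $2^n n!$ pairs $v=(\tau,\sigma)$, where $\tau$ is the type of a tile in $Z$ and $\sigma$ is an ordering of $D$.
Let $r_v$ be the tile of type $\tau$ in $Z$ whose ranks, listed in the order $\sigma$, are lexicographically least.
It exists because the lexicographic order well-orders tuples of ordinals of a fixed length.

The vertex $v$ has one outgoing edge for each $y\in Y_{r_v}$ (parallel edges are allowed).
This edge \emph{raises} $\chi\in D$ if $y(\chi)>r_v(\chi)$ and \emph{lowers} $\chi$ if $y(\chi)<r_v(\chi)$.
It leads to $v\cdot y=(\tau',\sigma')$, where $\tau'$ is the type of $y$ and $\sigma'$ arises from $\sigma$ by moving the raised formulas to the end, keeping the order among the raised formulas and among the others.

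\smallskip
\emph{Claim: if an edge of a cycle lowers $\chi$, then some edge of that cycle raises $\chi$.}

Let $J$ be the set of formulas that no edge of the cycle raises.
Along the cycle, a member of $J$ that precedes another formula keeps preceding it.
Also, every formula outside $J$ is at some point moved behind all of $J$.
Hence, all orderings on the cycle begin with the members of $J$, always in the same order.
Let $x|_J$ be the tuple of ranks of a tile $x$ on $J$, listed in that order.
For each edge of the cycle, say from $v$ to $v\cdot y$, we have
\[
r_{v\cdot y}|_J\ \le_{\mathrm{lex}}\ y|_J\ \le_{\mathrm{lex}}\ r_v|_J.
\]
The first inequality holds by minimality of $r_{v\cdot y}$, and the second because the edge raises no member of $J$.
As the cycle returns to its start, all these inequalities are equalities.
So no member of $J$ is lowered, which proves the claim.

\smallskip
For $v=(\tau,\sigma)$, let $\widehat v$ be the tile of type $\tau$ whose rank $\widehat v(\chi)$ is the number of vertices reachable from $v$, including $v$ itself, along edges that do not raise $\chi$.
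Then, for $y\in Y_{r_v}$,
\begin{align*}
y(\chi)\le r_v(\chi)&\quad\text{implies}\quad\widehat{v\cdot y}(\chi)\le\widehat v(\chi),\\
y(\chi)<r_v(\chi)&\quad\text{implies}\quad\widehat{v\cdot y}(\chi)<\widehat v(\chi).
\end{align*}
Indeed, in both cases every vertex counted for $v\cdot y$ is counted for $v$.
In the second case, the claim shows that $v$ is not counted for $v\cdot y$.

Thus, passing from $r_v$ to $\widehat v$ and from $y$ to $\widehat{v\cdot y}$ preserves the types and every inequality required by (E) and~(A).
Consequently, $\{\widehat{v\cdot y}\mid y\in Y_{r_v}\}$ is a fan supporting $\widehat v$.
Replacing each member of $Y_0$ by some tile $\widehat v$ of the same type gives a fan whose tiles contain $\Theta$.
So the tiles $\widehat v$ form a certificate.
\end{proof}

\subsection{rCTL Satisfiability and Synthesis}
\label{sec:sat}

The conditions on a certificate are local, so one with bounded ranks can be found by elimination in the style of Pratt~\cite{Pra}.

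\begin{theorem}\label{thm:sat}
Satisfiability and synthesis for rCTL are $\mathrm{EXPTIME}$-complete.
For a satisfiable (realizable) instance, a model (a realizing finite-state strategy) of exponential size is computable in exponential time.
\end{theorem}

\begin{proof}
Given $\Phi$ and $b$, let $\Theta$ be the basic formula of Lemma~\ref{lem:normal}, so that $n=O(|\Phi|+|\Props|)$.
There are at most $T=2^n(2^n n!)^n$ tiles with ranks between $1$ and $2^n n!$.
Start with the set $Z$ of all of them, and delete tiles that no fan in $Z$ supports for as long as there are any.
Accept if the surviving tiles that contain $\Theta$ include a fan.

If the algorithm accepts, then $Z$ is a certificate.
Conversely, no tile of a certificate with ranks in this range is ever deleted.
Correctness and the size bounds therefore follow from Lemmas~\ref{lem:cert} and~\ref{lem:compress}.

It remains to find a supporting fan for a tile $x$, if there is one.
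Let $Y$ consist of the tiles in $Z$ that meet all requirements~(A) of $x$.
As (E) asks for at most $n$ witnesses, it suffices to search for a set of at most $n$ tiles of $Y$ that satisfies~(E) and extends to a fan within $Y$.
For satisfiability, such a set extends exactly if $Y\neq\emptyset$.
For synthesis, it extends exactly if its tiles have pairwise distinct input letters and every input letter occurs in $Y$.
There are at most $T$ deletions, so the total time is $T^{O(n)}=2^{O(n^3\log n)}$.

Hardness follows from Lemma~\ref{lem:bits} and Proposition~\ref{prop:classical}.
\end{proof}

\section{Robust CTL*}
\label{sec:star}

For rCTL*, the bitwise translation is all that is needed, as Nayak et al.\ already observed.

\begin{theorem}\label{thm:star}
The logics rCTL* and CTL* have the same expressive power.
For rCTL*, model checking is $\mathrm{PSPACE}$-complete, and satisfiability and synthesis are $\mathrm{2EXPTIME}$-complete.
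Satisfiable instances have models of doubly-exponential size.
For realizable instances, a realizing finite-state strategy of doubly-exponential size is computable in doubly-exponential time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bits} provides efficient translations in both directions that preserve truth at every state of every structure.
In particular, they preserve models and realizing strategies.
All remaining claims thus follow from the third item of Proposition~\ref{prop:classical}.
\end{proof}

\section{Related Works}

Theorems~\ref{thm:express}, \ref{thm:mc}, \ref{thm:sat}, and~\ref{thm:star} are due to Nayak et al.~\cite{NNRZ}, except for the running time in Theorem~\ref{thm:mc}.
Lemma~\ref{lem:bits} is also theirs and extends a translation of Tabuada and Neider~\cite{TN}.
Their further comparisons with linear-time logics are not revisited here.
In the follow-up work of Murano, Neider, and Zimmermann~\cite{MNZ} on robust ATL, satisfiability is again decided through a $\mu$-calculus.

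The operator $\exists(\G\alpha\wedge\G\F\beta)$ and its evaluation by strongly connected components come from the work on fairness by Clarke, Emerson, and Sistla~\cite{CES} and by Emerson and Lei~\cite{EL}.
Lemma~\ref{lem:normal} shows that rCTL needs nothing beyond CTL and this operator.

Ordinal annotations for fixed point formulas were used by Streett and Emerson~\cite{SE} and by Kozen~\cite{Koz}, who derives finite models from them by means of well-quasi-orders.
Local rank comparisons like (E) and (A) also underlie bounded synthesis, see Finkbeiner and Schewe~\cite{FS} and Khalimov and Bloem~\cite{KB}.
There, as in the Safraless procedures of Kupferman and Vardi~\cite{KVsafraless}, the bound needed for completeness comes from automata theory.
In contrast, Lemma~\ref{lem:compress} obtains its bound from the ranks themselves.

The ordering in that lemma is an appearance record, an idea that goes back to Gurevich and Harrington~\cite{GH}.
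The lemma is closely related to the factorial memory bound for Streett games and to the permutation-indexed rankings of Piterman and Pnueli~\cite{PP}.
The closest work on satisfiability is by Hausmann, Schr\"oder, and Deifel~\cite{HSD}, who replace Safra trees by permutations for the weakly aconjunctive $\mu$-calculus.
Their argument proceeds through tableaux, determinization of limit-deterministic automata, and parity games.
Ours applies the permutations directly to the ranks of a given model, which makes these three steps unnecessary and covers synthesis as well.

\section{Conclusion}

We have reproved the main expressiveness and complexity results for rCTL and rCTL*.
For the upper bounds for rCTL, one modality, two local conditions, and one lemma on cycles replace the fixed point characterizations and the theory of the $\mu$-calculus.
In addition, rCTL model checking has the same running time as the standard algorithm for CTL, up to a constant factor.

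We chose the elimination procedure for the simplicity of its proof and did not optimize its exponent.
It would be interesting to know whether a symbolic implementation of conditions (E) and (A) gives a practical synthesis procedure for rCTL.

\end{document}
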